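\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}

\begin{document}
\title{\large\textbf{A Short Proof of Bayesian Group Selection Consistency\\ in Logistic Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Lee and Cao (2019) that a group spike and slab posterior for high-dimensional logistic regression concentrates on the true set of groups. Results of this kind are usually proved by approximating the marginal likelihood of every candidate model. We give a self-contained proof built on two applications of Markov's inequality, both using the fact that a likelihood ratio has mean one. It needs no maximum likelihood estimator, Laplace approximation, comparison of determinants or sharp tail bound for quadratic forms. We obtain the original beta-min constant over the whole range of growth rates for which it is valid. An example shows that, with a small tolerance, this constant is insufficient when the number of groups grows very slowly.
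\end{abstract}

\section{Introduction}

Let $E_1,\ldots,E_n$ be independent binary responses with
\begin{equation}\label{model}
P(E_i=1\mid x_i,\beta)=\frac{\exp(x_i^T\beta)}{1+\exp(x_i^T\beta)},\qquad i=1,\ldots,n,
\end{equation}
and suppose that the $p$ coordinates of $\beta$ fall into $r$ known groups, few of which are active. A posterior has {\it strong selection consistency} if the mass it gives to the true set of active groups tends to one in probability.

Group spike and slab priors were studied for linear regression by \citet{XG} and \citet{YN}. For model \eqref{model}, strong selection consistency is the main theorem of \citet[Theorem 3.3]{LC}. Their proof expands the log likelihood around the maximum likelihood estimator of each model containing the truth. It compares determinants and maximized likelihoods across models, and then sums separately over overfitted and underfitted models. Uniform control of the estimators, the Hessians and quadratic forms in the score comes from three lemmas of \citet{NSH}.

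Related proofs for generalized linear models also evaluate marginal likelihoods model by model. \citet{BDT} proved a uniform Laplace approximation. \citet{TM} and \citet{LCM} used Laplace approximations for fractional posteriors with data-dependent priors. The closest recent work is \citet{LL}, which covers ordinary posteriors. It combines a bound on the posterior dimension, two-sided Gaussian bounds on marginal likelihoods, fractional moments of posterior odds and a separate comparison for underfitted models. The last two papers allow weaker signals and larger models than \citet{LC}. However, they concern ungrouped covariates and other priors, and do not contain the theorem considered here.

Our proof has two steps. First, we write the likelihood ratio as $R=R^{1-\alpha}R^{\alpha}$. The first factor has mean at most one, and a crude bound on the score dominates the second by a nonrandom product over groups. Since the prior is also a product, all models are integrated at once. This confines the posterior to a ball so small that it contains no underfitted model (Theorem \ref{thm:loc}). Second, inside this ball $R$ factors, up to a constant, into a likelihood ratio within the true model and one orthogonal to it. The first factor cancels from the posterior odds, and the second has mean one. Overfitted models are therefore negligible because their slabs put little mass near zero (Theorem \ref{thm:nosuper}).

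The devices involved have precedents. Bounding a fraction of the score term on a good event, and taking the expectation of the rest, is the method of \citet[Theorem 10]{CSV} for the posterior dimension in linear regression. They also bound the denominator by Jensen's inequality. For fractional powers of the likelihood see \citet{WH}, and for expectation bounds in model selection see \citet{YWJ}, \citet{MMW} and \citet{Ros}. The orthogonal parametrization is that of \citet{CR}, applied to Bayes factors by \citet{KV}. Lemma \ref{lem:curv} is a form of the self-concordance bound of \citet{Bach}, and our use of concavity far from the truth appears in \citet{LC}. The contribution here is to combine a groupwise product bound with the orthogonal factorization, so that no marginal likelihood has to be approximated.

Section \ref{sec:prelim} fixes the notation and the prior. Section \ref{sec:main} states the results, and Section \ref{sec:disc} comments on the assumptions. All proofs are in the Supplementary Material.

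\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We use $\vee$ and $\wedge$ for maximum and minimum, and put $[r]=\{1,\ldots,r\}$. For positive sequences, $u_n\lesssim v_n$ means $u_n=O(v_n)$, $u_n\ll v_n$ means $u_n=o(v_n)$, and $u_n\sim v_n$ means $u_n\lesssim v_n\lesssim u_n$. The groups $G_1,\ldots,G_r$ partition $[p]$. A {\it model} is a set $k\subseteq[r]$, and $G_k=\bigcup_{j\in k}G_j$. A subscript $G_k$ extracts the corresponding coordinates or columns. Constants never depend on $n$.

\subsection{Model Specification}
The design $X\in\bbR^{n\times p}$ is fixed and has rows $x_i^T$. As in \citet{LC}, its columns are standardized, so each has squared norm $n$.\footnote{The convention $n-1$ works equally well. The proofs only need squared column norms at most $n$ and $\Lambda_{|t|}\ge1-o(1)$ when $t\neq\emptyset$.} Under the prior, independently over $j\in[r]$,
\[
Z_j\sim\mathrm{Bernoulli}(q),\qquad
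\beta_{G_j}\mid Z_j\sim(1-Z_j)\delta_0+Z_jN_{|G_j|}(0,\tau^2I).
\]
We identify $Z$ with the model $\{j:Z_j=1\}$, which equals $\{j:\beta_{G_j}\ne0\}$ almost surely.

\section{Main results}\label{sec:main}

The data $E=(E_1,\ldots,E_n)^T$ are generated from $\beta_0$, and $t=\{j:\beta_{0,G_j}\neq0\}$ is the true model. The symbols $P$ and $\bbE$ refer to this law. Let $\psi(x)=\log(1+e^x)$, $\mu_i=\psi'(x_i^T\beta_0)$ and $\sigma_i^2=\psi''(x_i^T\beta_0)$. The score, the information matrix and its seminorm are
\[
S=X^T(E-\mu),\qquad H=\sum_{i=1}^n\sigma_i^2x_ix_i^T,\qquad \|h\|_H^2=h^THh .
\]
Put $H_n(\beta_{0,G_k})=\sum_i\psi''(x_{iG_k}^T\beta_{0,G_k})x_{iG_k}x_{iG_k}^T$, which is a principal submatrix of $H$ when $k\supseteq t$, and put $\Lambda_\zeta=\max_{|k|\le\zeta}\lambda_{\max}(n^{-1}X_{G_k}^TX_{G_k})$. The following conditions are those of \citet{LC}.

\medskip\noindent{\bf Condition (A1)} $r\to\infty$ and $\log n\lesssim\log r=o(n)$.

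\medskip\noindent{\bf Condition (A2)} There are constants $C,\lambda>0$ and $0\le d<(1+d)/2\le d'\le1$ such that, with $m_n=(n/\log r)^{(1-d')/2}\wedge p$,
\begin{gather*}
\max_{i,l}|x_{il}|\le C,\qquad |G_t|\le m_n,\qquad \|\beta_0\|_2^2=O\big(\tau^2(\log r/n)^d\big),\\
\lambda\le\min_{k:|G_k|\le m_n+|G_t|}\lambda_{\min}\big(n^{-1}H_n(\beta_{0,G_k})\big)\le\Lambda_{m_n+|G_t|}\le C^2(n/\log r)^d .
\end{gather*}

\noindent{\bf Condition (A3)} There is a constant $c_0>0$ with $\|\beta_{0,G_j}\|_2^2\ge c_0|G_t|\Lambda_{|t|}\log r/n$ for all $j\in t$.

\medskip\noindent{\bf Condition (A4)} $q\sim r^{-1}$, and $\tau^2\sim1\vee n^{-1}r^{2+2\delta}$ for a constant $\delta>0$.

\medskip
Conditions (A1) and (A4) make the exponent
\[
\kappa=\limsup_{n\to\infty}\frac{\log(n\tau^2)}{\log r}=(2+2\delta)\vee\limsup_{n\to\infty}\frac{\log n}{\log r}
\]
finite. It measures the price of a coefficient: each one included in the model costs a factor of about $(n\tau^2)^{-1/2}$, which the signal in Condition (A3) must outweigh.

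As in the original theorem, the posterior is restricted to models with at most $m_n$ columns. We write
\[
\Pi(\cdot)=\pi\big(\cdot\mid E,\ |G_Z|\le m_n\big).
\]
Our first result locates the coefficient vector.

\begin{theorem}[Localization]\label{thm:loc}
Let $a_n^2=(|G_t|\vee1)(\log r)^{1/4}$. If Conditions {\rm(A1)}, {\rm(A2)} and {\rm(A4)} hold, then
\[
\Pi\big(\|\beta-\beta_0\|_H>a_n,\ Z\supseteq t\big)\toP0 .
\]
If Condition {\rm(A3)} also holds with
\begin{equation}\label{c0}
c_0>\frac{5}{\lambda^2}\vee\frac{2+\kappa}{\lambda},
\end{equation}
then $\Pi(\|\beta-\beta_0\|_H>a_n)\toP0$.
\end{theorem}

The radius $a_n$ is chosen so that $a_n^2$ lies between the orders $|G_t|$ and $|G_t|\log r$, and so that the log likelihood is quadratic on the ball up to an additive $o(1)$. The latter property yields the next theorem, which is Theorem 3.1 of \citet{LC}.

\begin{theorem}[No super set]\label{thm:nosuper}
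If Conditions {\rm(A1)}, {\rm(A2)} and {\rm(A4)} hold, then $\Pi(Z\supsetneq t)\toP0$.
\end{theorem}

Under Condition (A3), omitting an active group moves $\beta$ out of the ball. The two theorems therefore combine into the main result.

\begin{theorem}[Strong selection consistency]\label{thm:sel}
If Conditions {\rm(A1)--(A4)} and \eqref{c0} hold, then
\[
\Pi(Z=t)\toP1 .
\]
\end{theorem}

Posterior ratio consistency follows, because $\max_{k\neq t}\Pi(Z=k)/\Pi(Z=t)\le1/\Pi(Z=t)-1$.

It remains to compare constants. \citet{LC} state strong selection consistency with
\begin{equation}\label{cLC}
c_0=\frac{17}{(1-\epsilon_0)\lambda}+\frac{5}{(1-\epsilon_0)^2\lambda^2},
\end{equation}
where $\epsilon_0>0$ is an unspecified small constant. Theorem \ref{thm:sel} gives their statement for every pair $(\epsilon_0,\kappa)$ for which it is true.

\begin{theorem}[The constant of Lee and Cao]\label{thm:LC}
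Fix $\epsilon_0\in(0,1)$, define $c_0$ by \eqref{cLC}, and let
\[
\kappa^*=\frac{17}{1-\epsilon_0}+\frac{20}{(1-\epsilon_0)^2}-2\;>\;35 .
\]
\begin{enumerate}
\item[\rm(i)] If Conditions {\rm(A1)--(A4)} hold and $\kappa\le\kappa^*$, then $\Pi(Z=t)\toP1$.
\item[\rm(ii)] For any $\kappa>\kappa^*$ and any $\delta>0$ with $2+2\delta\le\kappa$, there is a sequence of problems with exponent $\kappa$ that satisfies Conditions {\rm(A1)--(A4)} and has $\Pi(Z=t)\toP0$.
\end{enumerate}
\end{theorem}

Thus every $\epsilon_0\in(0,1)$ works if $r\ge n^{1/35}$ and $\delta\le16$. For any other growth rate allowed by Conditions (A1) and (A4), some $\epsilon_0\in(0,1)$ works, but by part (ii) it cannot always be small. The original argument has an implicit restriction of this kind. In the proof of their Theorem 3.2, \citet{LC} bound $n\tau^2$ above by a multiple of $r^{2+2\delta}$ when $|G_k|<|G_t|$. This requires $\kappa=2+2\delta$, a case well inside part (i) for small $\delta$.

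\section{Discussion}\label{sec:disc}

The proof uses only part of Condition (A2): bounded covariates, the lower eigenvalue bound for $k\supseteq t$, the inequalities $|G_t|\vee1\le m_n\le(n/\log r)^{1/4}$, and $\|\beta_0\|_2=O(\tau)$. The upper eigenvalue bound plays no role. Neither does the sub-Gaussian inequality for the standardized residuals, with constant close to one, that \citet{LC} assume at the start of their supplement. Its purpose there is to bound all likelihood ratio statistics with a nearly exact constant. Here the identity $\bbE R=1$ does that work, and the only concentration result we cite is Hoeffding's inequality. We have not tried to reach the weaker signal and sparsity conditions of \citet{LCM} and \citet{LL}.

\section*{Supplementary Material}

Conditions (A1), (A2) and (A4) are in force, and $n$ is large. We abbreviate
\begin{gather*}
\ell=\log r,\quad N=n\tau^2,\quad \kappa_n=\frac{\log N}{\ell},\quad \rho=\frac{q}{1-q},\quad m=m_n,\quad s=|G_t|\vee1,\quad g_j=|G_j|,\\
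a=a_n=s^{1/2}\ell^{1/8},\qquad b=(n\ell)^{1/4},\qquad \gamma=C\sqrt{2m/(n\lambda)} .
\end{gather*}
Then $\rho\sim1/r$, $N\gtrsim n$ and $2\le\kappa_n\le\kappa+o(1)$. Since $d'\ge1/2$, we have $s\le m\le(n/\ell)^{1/4}$, and hence
\begin{equation}\label{rates}
a^2\le m\ell\ll b^2,\qquad
\gamma^2b^2\lesssim m\sqrt{\ell/n}\to0,\qquad
\gamma a^3\lesssim m^2\ell^{3/8}/\sqrt n\le\ell^{-1/8}\to0 .
\end{equation}

The likelihood ratio of $\beta=\beta_0+h$ to $\beta_0$ is
\[
R(h)=\exp\{S^Th-K(h)\},\qquad
K(h)=\sum_{i=1}^n\big\{\psi(x_i^T\beta_0+x_i^Th)-\psi(x_i^T\beta_0)-\mu_ix_i^Th\big\}.
\]
The function $K$ is convex, and $K(h)\le\|Xh\|_2^2/8$ because $\psi''\le1/4$. For each fixed $h$ we have $\bbE R(h)=1$.

Let $\phi$ denote the $N(0,\tau^2I)$ density in any dimension. The prior is proportional to $\nu=\bigotimes_j\nu_j$, where $\nu_j(dy)=\delta_0(dy)+\rho\,\phi(y)\,dy$ on $\bbR^{g_j}$. The total mass of $\nu$ is $(1+\rho)^r=O(1)$. Define
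\[
W(A)=\int_{A\cap\{|G_Z|\le m\}}R(\beta-\beta_0)\,\nu(d\beta),
\qquad\text{so that}\qquad \Pi(A)=\frac{W(A)}{W(\bbR^p)}\le\frac{W(A)}{W(Z=t)} .
\]
Call a vector {\it sparse} if it is supported on $G_{k\cup t}$ for some $k$ with $|G_k|\le m$. Every $h=\beta-\beta_0$ in the integral is sparse. Finally, put
\[
\Delta=\rho^{|t|}N^{-|G_t|/2},\qquad
\Omega=\big\{\|S_{G_j}\|_2^2\le ng_j\ell\ \text{ for all } j\in[r],\quad \|S_{G_t}\|_2^2\le ns\ell^{1/8}\big\}.
\]
Three elementary lemmas are proved at the end. They say that $K(h)$ is within a factor $e^{\pm\gamma\|h\|_H}$ of $\|h\|_H^2/2$ for sparse $h$, that $P(\Omega)\to1$, and that $W(Z=t)\gtrsim\Delta$.

\begin{proof}[Proof of Theorem \ref{thm:loc}]
By Lemmas \ref{lem:score} and \ref{lem:denom}, it is enough to show that the sets in question have $W$-mass $o_P(\Delta)$ on $\Omega$.

{\it The region $\|h\|_H>b$.} On $\Omega$, Lemma \ref{lem:curv} gives $S^Th\le\sqrt{2mn\ell}\,\|h\|_2\le\sqrt{2m\ell/\lambda}\,\|h\|_H$ for every sparse $h$. By \eqref{rates} and the same lemma, $\log R(h)\le-b^2/3$ when $\|h\|_H=b$. Since $\log R$ is concave and vanishes at $0$, this bound persists along each ray for $\|h\|_H>b$. As $\log(1/\Delta)=O(m\ell)=o(b^2)$, we get
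\[
W(\|h\|_H>b)\le(1+\rho)^re^{-b^2/3}=o(\Delta).
\]

{\it The shell $A=\{a<\|h\|_H\le b\}$.} Fix $\epsilon\in(0,1/8]$. For the second assertion, take it so small that $(1-3\epsilon)c_0$ still exceeds the right side of \eqref{c0}. For sparse $h$ in the shell, Lemma \ref{lem:curv} gives
\[
2K(h)\ge(1-\epsilon)\|h\|_H^2\ge\epsilon a^2+(1-2\epsilon)n\lambda\sum_{j=1}^r\|h_{G_j}\|_2^2 .
\]
By the arithmetic--geometric mean inequality, on $\Omega$,
\[
S_{G_t}^Th_{G_t}\le\frac{\epsilon n\lambda}{2}\|h_{G_t}\|_2^2+\frac{s\ell^{1/8}}{2\epsilon\lambda},
\qquad
S_{G_j}^Th_{G_j}\le\frac{n\lambda}{4}\|h_{G_j}\|_2^2+\frac{g_j\ell}{\lambda}\quad(j\in Z\setminus t).
\]
Set $\alpha=1\wedge(2\lambda\kappa_n/5)$. It is bounded away from zero and satisfies $\alpha\ell/\lambda\le\frac25\log N$. Since $s\ell^{1/8}=o(a^2)$, the last two displays give
\[
R(h)^\alpha\le e^{-\alpha\epsilon a^2/3}\prod_{j=1}^rf_j(\beta_{G_j}),
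\]
with the nonrandom functions
\[
f_j(y)=\begin{cases}
\exp\{-\alpha(1-3\epsilon)n\lambda\|y-\beta_{0,G_j}\|_2^2/2\},& j\in t,\\[2pt]
N^{2g_j/5}\exp\{-\alpha n\lambda\|y\|_2^2/8\},& j\notin t,\ y\ne0,\\[2pt]
1,& j\notin t,\ y=0 .
\end{cases}
\]
Now write $R=R^{1-\alpha}R^\alpha$. Jensen's inequality gives $\bbE R(h)^{1-\alpha}\le1$, so by Fubini's theorem
\begin{equation}\label{product}
\bbE\big[1_\Omega W(A)\big]\le e^{-\alpha\epsilon a^2/3}\prod_{j=1}^r\Big\{f_j(0)+\rho\int f_j\phi\Big\}.
\end{equation}
The same bound holds for $A\cap\{Z\supseteq t\}$ with the terms $f_j(0)$, $j\in t$, deleted.

Bounding $\phi$ by its maximum shows that $\int e^{-cn\|y-y_0\|_2^2/2}\phi(y)\,dy\le(cN)^{-g/2}$ in dimension $g$. Hence
\[
\int f_j\phi\le\big(\alpha\lambda N^{1/5}/4\big)^{-g_j/2}\le1\quad(j\notin t),\qquad
\int f_j\phi\le\big(\alpha\lambda N/2\big)^{-g_j/2}\quad(j\in t).
\]
For the second assertion we also need to bound $f_j(0)$ for $j\in t$. The choice of $\epsilon$ ensures that
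\[
\alpha(1-3\epsilon)\lambda c_0\ge2+\kappa_n .
\]
Indeed, if $\alpha=1$ this follows from $(1-3\epsilon)\lambda c_0>2+\kappa$. Otherwise $(1-3\epsilon)\lambda^2c_0>5$ makes the left side at least $2\kappa_n\ge2+\kappa_n$. Since $|G_t|\Lambda_{|t|}\ge g_j\ge1$, Condition (A3) yields
\[
f_j(0)\le e^{-(2+\kappa_n)g_j\ell/2}\le r^{-1}N^{-g_j/2}\lesssim\rho N^{-g_j/2}.
\]

In both cases, each factor in \eqref{product} is at most $1+\rho$ for $j\notin t$, and at most $C_1^{g_j}\rho N^{-g_j/2}$ for $j\in t$, where $C_1\ge1$ is a constant. The expectation is therefore at most
\[
e^{-\alpha\epsilon a^2/3}(1+\rho)^rC_1^s\Delta=o(\Delta),
\]
because $a^2\gg s$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nosuper}]
By the first part of Theorem \ref{thm:loc}, we may restrict to $B=\{\|h\|_H\le a\}$. Fix $k\supsetneq t$ with $|G_k|\le m$. By Condition (A2), $H$ defines an inner product on the vectors supported on $G_k$. Decompose such a vector as $h=u+v$, where $u$ is its orthogonal projection on the vectors supported on $G_t$. The remainder $v=v_k(y)$ is a nonrandom linear function of $y=\beta_{G_{k\setminus t}}$ alone. For fixed $y$, the map $\beta_{G_t}\mapsto u_{G_t}$ is a translation.

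On $B$ we have $\|u\|_H^2+\|v\|_H^2=\|h\|_H^2\le a^2$. Lemma \ref{lem:curv} and \eqref{rates} give $|K(w)-\|w\|_H^2/2|\le\gamma a^3=o(1)$ for each $w\in\{h,u,v\}$. Thus $K(h)=K(u)+K(v)+o(1)$, and
\[
R(h)\le2R(u)R(v).
\]
Moreover, $\|u\|_2$ and $\|y\|_2$ are at most $a/\sqrt{n\lambda}=\eta\tau$, where $\eta=a/\sqrt{\lambda N}$. Here $\eta\to0$, since $a^2\le n^{1/4}$ and $N\gtrsim n$. In particular $\|\beta_0+u\|_2=O(\tau)$, so
\[
\phi(\beta_{G_t})\le(2\pi\tau^2)^{-|G_t|/2}\lesssim\phi(\beta_{0,G_t}+u_{G_t}).
\]
These bounds are uniform in $k$ and in the data. Integrating them gives
\[
W(B\cap\{Z=k\})\lesssim
\underbrace{\rho^{|t|}\int R(u)\,\phi(\beta_{0,G_t}+u_{G_t})\,du_{G_t}}_{=\,W(Z=t)}\;\cdot\;
\underbrace{\rho^{|k\setminus t|}\int_{\|y\|_2\le\eta\tau}R(v_k(y))\,\phi(y)\,dy}_{=:\,T_k}.
\]
If $t=\emptyset$, then $u=0$ and the first factor is $1$. Hence $\Pi(B\cap\{Z\supsetneq t\})\lesssim\sum_kT_k$, where the sum is over the models $k$ considered above.

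We have $\bbE R(v_k(y))=1$, and a $N(0,\tau^2)$ variable lies in $[-\eta\tau,\eta\tau]$ with probability at most $\eta$. Therefore $\bbE T_k\le(\rho\eta)^{|k\setminus t|}$, and
\[
\bbE\sum_kT_k\le(1+\rho\eta)^r-1\longrightarrow0 .
\]
The claim follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sel}]
Suppose that $|G_Z|\le m$ and that $Z$ misses some $j\in t$. By Lemma \ref{lem:curv} and Condition (A3),
\[
\|\beta-\beta_0\|_H^2\ge n\lambda\|\beta_{0,G_j}\|_2^2\ge\lambda c_0s\ell>a^2 .
\]
So $\Pi(Z\not\supseteq t)\toP0$ by Theorem \ref{thm:loc}. Theorem \ref{thm:nosuper} covers the remaining models $k\ne t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LC}]
(i) If $t=\emptyset$, this is Theorem \ref{thm:nosuper}. Otherwise $X\beta_0\ne0$ by Condition (A2), so there are $i$ and $l\in G_t$ with $\sigma_i^2<1/4$ and $x_{il}\ne0$. Hence $\lambda\le H_{ll}/n<1/4$. Then \eqref{cLC} gives $\lambda c_0>2+\kappa^*$ and $\lambda^2c_0>5$, so Theorem \ref{thm:sel} applies.

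(ii) As $\lambda\uparrow1/4$, the constant \eqref{cLC} tends to $4(2+\kappa^*)$. Fix $\lambda<1/4$ with $c_0<4(2+\kappa)$. Take singleton groups and
\[
p=r=\lceil n^{1/\kappa}\rceil,\quad x_{il}=\sqrt2\cos(2\pi il/n),\quad \tau=1,\quad q=1/r,\quad \beta_0=\theta e_1,\quad \theta=\sqrt{c_0\ell/n},
\]
where $e_1$ is the first coordinate vector. The columns are centered, $X^TX=nI$, and $\sigma_i^2\to1/4$ uniformly in $i$. So Conditions (A1)--(A4) hold for large $n$ with $C=\sqrt2$, $d=0$ and $d'=1/2$.

Since $S_1=O_P(\sqrt n)$,
\[
W(Z=\emptyset)=R(-\beta_0)\ge\exp(-\theta S_1-n\theta^2/8)=r^{-c_0/8+o_P(1)} .
\]
With $c=\psi''(2)/2$, we have $K(xe_1)\ge cnx^2$ for $|x|\le1$. By convexity, $K(xe_1)\ge cn|x|$ for $|x|>1$. Thus
\[
W(Z=t)\le\rho\int_{\bbR}\exp\{S_1x-cn(x^2\wedge|x|)\}\,dx=O_P(\rho n^{-1/2})=O_P(r^{-1-\kappa/2}).
\]
As $c_0/8<1+\kappa/2$, we conclude that $\Pi(Z=t)\le W(Z=t)/W(Z=\emptyset)\toP0$.
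\end{proof}

\begin{lemma}\label{lem:curv}
Every sparse $h$ satisfies $n\lambda\|h\|_2^2\le\|h\|_H^2$ and
\[
e^{-\gamma\|h\|_H}\|h\|_H^2\le2K(h)\le e^{\gamma\|h\|_H}\|h\|_H^2 .
\]
\end{lemma}

\begin{proof}
The first inequality is Condition (A2) for the model $k\cup t$. It implies $|x_i^Th|\le C\sqrt{2m}\,\|h\|_2\le\gamma\|h\|_H$. By Taylor's theorem, $2K(h)=\sum_i\psi''(x_i^T\beta_0+\zeta_i)(x_i^Th)^2$ for some $|\zeta_i|\le|x_i^Th|$. Since $|(\log\psi'')'|=|1-2\psi'|\le1$, the ratio $\psi''(x_i^T\beta_0+\zeta_i)/\sigma_i^2$ lies between $e^{-|\zeta_i|}$ and $e^{|\zeta_i|}$.
\end{proof}

\begin{lemma}\label{lem:score}
$P(\Omega)\to1$.
\end{lemma}

\begin{proof}
The inequality of \citet{Hoe} states that a sum of independent centered variables, confined to intervals of lengths $c_i$, exceeds $x$ in absolute value with probability at most $2\exp(-2x^2/\sum_ic_i^2)$. So $P(|S_l|>x)\le2e^{-2x^2/n}$ for each $l\in[p]$, and
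\[
\bbE\exp\{3S_l^2/(2n)\}\le1+\int_1^\infty2y^{-4/3}\,dy=7 .
\]
Averaging over $l\in G_j$ and using convexity gives $\bbE\exp\{3\|S_{G_j}\|_2^2/(2ng_j)\}\le7$. Hence $P(\|S_{G_j}\|_2^2>ng_j\ell)\le7r^{-3/2}$. Also $\bbE\|S_{G_t}\|_2^2\le ns/4$. Therefore $P(\Omega^c)\le7r^{-1/2}+\ell^{-1/8}$.
\end{proof}

\begin{lemma}\label{lem:denom}
$W(Z=t)\gtrsim\Delta$, uniformly in the data.
\end{lemma}

\begin{proof}
Both sides equal $1$ if $t=\emptyset$. Otherwise put $g=|G_t|$ and hold the data fixed. Let $\xi$ be supported on $G_t$ with $\xi_{G_t}\sim N_g(0,n^{-1}I)$, and let $\varphi$ be this normal density. Then $\bbE_\xi S^T\xi=0$ and $\bbE_\xi K(\xi)\le\bbE_\xi\|X\xi\|_2^2/8\le g/8$. By Jensen's inequality,
\[
\log\frac{W(Z=t)}{\rho^{|t|}}
\ge\bbE_\xi\log\frac{R(\xi)\,\phi(\beta_{0,G_t}+\xi_{G_t})}{\varphi(\xi_{G_t})}
\ge-\frac g2\log N+g\Big(\frac12-\frac18-\frac1{2N}\Big)-\frac{\|\beta_0\|_2^2}{2\tau^2}.
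\]
The middle term is nonnegative for large $n$, and the last is bounded by Condition (A2).
\end{proof}

\end{document}
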